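# Robust Online Learning under Time-Constant Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tiedemann's thesis on robust online learning proposes two contamination models. In one, an $\epsilon$ fraction of the whole data stream may be corrupted. In the other, the *time-constant* model, this limit applies to every prefix of the stream. The thesis gives the same guarantees for both. Later work showed that robust regret of order $\ln T+\epsilon T$ is optimal for strongly convex losses in the first model.

We ask whether the second model is easier, and show that it is. Its minimax robust regret is of order $\ln T+\epsilon^2T$, with no probabilistic assumption on the data or on the timing of the outliers. More generally, the $j$th outlier, arriving at time $t_j$, costs order $j/t_j$. One algorithm pays this price for every set of outliers without knowing their number, and a matching lower bound holds for every set of possible outlier times.

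The algorithm is gradient descent with an occasional step halfway back to a running average. Some such change is necessary: gradient descent with any non-increasing step sizes suffers $\Omega(\epsilon^{3/2}T)$, and every algorithm with small adaptive regret suffers $\Omega(\epsilon T)$. We also treat linear regression, and we find the optimal rate when the good gradients are unbounded but have a bounded empirical $p$th moment, $p\ge2$.

# 1 Introduction

We first recall the performance measure and the two contamination models of Tiedemann [15]. In rounds $t=1,\dots,T$, a learner picks $h_t$ from a compact convex set $\mathcal H\subset\mathbb R^d$ and then observes a loss function $f_t$. An unknown set $K$ of rounds consists of outliers. The remaining, good rounds form the set $\mathcal I$.

**Definition 1.1.** (Robust Regret [15])

$$\text{Robust-Regret}_T=\max_{u\in\mathcal H}\sum_{t\in\mathcal I}\big(f_t(h_t)-f_t(u)\big).$$

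**Definition 1.2.** (Contamination Models, 4.2 in [15])
Let $0<\epsilon<1$. The *global* model requires $|K|\le\epsilon T$. The *time-constant* model requires $|K\cap[1,t]|\le\epsilon t$ for every $t$.

A time-constant adversary need not spread its outliers evenly. It can wait until time $T/2$ and then corrupt $\lfloor\epsilon T/2\rfloor$ consecutive rounds. One might therefore expect the two models to differ only by a constant factor. We show that they differ by a factor of $\epsilon$ when the losses are curved. The difference is captured by the following quantity.

**Definition 1.3.** (Load)
The load of $K=\{t_1<\dots<t_k\}$ is

$$\mathcal E(K)=\sum_{s,t\in K}\frac1{\max(s,t)}=\sum_{j=1}^k\frac{2j-1}{t_j}.$$

Always $k^2/T\le\mathcal E(K)\le2k$. The first $k$ rounds have load at least $k$. In the time-constant model $j\le\epsilon t_j$, so that $\mathcal E(K)\le2\epsilon^2T$.

Our main result is that, for $\sigma$-strongly convex good losses with gradients bounded by $G$, the optimal robust regret is of order

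$$\frac{G^2}{\sigma}\big(\ln T+\mathcal E(K)\big).$$

## Outliers in Online Learning

The thesis [15] derives robustness from adaptive regret [8, 5], by adding up the regret over the stretches between outliers. The closest work to ours is by van Erven, Sachs, Koolen and Kotłowski [6]. They filter large gradients and obtain robust regret of order $\ln T+k$ for strongly convex losses and $k$ outliers. They also prove a matching lower bound, so that only $O(\ln T)$ outliers can be tolerated at no cost in the rate.

That lower bound puts all outliers in the first $k$ rounds, which the time-constant model forbids. We show that in this model order $\sqrt{T\ln T}$ outliers come at no cost in the rate. Table 1 compares the approaches.

| Approach | Robust regret | Source |
|---|---|---|
| Strongly adaptive learner | $O(\sqrt\epsilon\,T\ln T)$ | [15], for convex losses |
| Gradient descent with top-$k$ filter | $O(\ln T+\epsilon T)$ | [6] |
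| Any learner with adaptive regret $o(\epsilon T)$ | $\Omega(\epsilon T)$ | Theorem 2.1 |
| Gradient descent, non-increasing steps | $\Omega(\epsilon^{3/2}T)$ | Theorem 2.2 |
| Algorithm 1 (minimax optimal) | $\Theta(\ln T+\epsilon^2T)$ | Theorems 4.1 and 5.1 |

Table 1: The time-constant model with strongly convex losses and $\epsilon T\ge4$.

Other bounds for adversarially placed outliers are also linear in their number, both for unconstrained learning [16] and for dynamic regret [2]. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [9] use curvature to pay only the sum of the squared corruptions. For $k$ corruptions of constant size this is again of order $k$. Chen et al. [3] assume randomly timed outliers and a well-specified linear model. Kamijima and Ito [10] study a different kind of contamination, in which some losses lack curvature.

## Prefix Budgets in Other Settings

Spencer and Winkler [12] showed that prefix and global limits on lies lead to different thresholds in search games. Niss and Tewari [11] impose a prefix limit in stochastic bandits, where the good rewards are i.i.d. We know of no earlier separation of the two models for adversarial convex losses.

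## Outline

Section 2 shows why adaptive algorithms and gradient descent miss the optimal rate. Section 3 introduces our algorithm and proves its main inequality. Section 4 turns this inequality into robust regret bounds, and Section 5 proves matching lower bounds.

# 2 A First Attempt: Existing Algorithms

## 2.1 Framework

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $D$ for the diameter of $\mathcal H$. Except in Section 4.3, each good loss is $\sigma$-strongly convex:

$$f_t(h)-f_t(u)\le\langle\nabla f_t(h),h-u\rangle-\frac\sigma2\|h-u\|^2\qquad\text{for all }h,u\in\mathcal H. \tag{1}$$

Here $\nabla f_t(h)$ may be a subgradient. Let $G_t=\sup_{h\in\mathcal H}\|\nabla f_t(h)\|$. Adding (1) to its copy with $h$ and $u$ exchanged gives

$$\sigma D\le2G_t\qquad\text{for every }t\in\mathcal I. \tag{2}$$

On an outlier round, the reported gradient is an arbitrary vector. Our upper bounds hold for every realized sequence. The adversary may thus react to the learner and even choose $K$ in hindsight.

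## 2.2 Adaptive Algorithms

An adaptive algorithm has small regret on every interval, so it must follow a burst of new data. This is costly when the burst contains outliers.

**Theorem 2.1.** (Adaptivity Limits Robustness)
Let $\mathcal H=[-\frac12,\frac12]$ and $f_t(h)=\frac12(h-y_t)^2$ with $y_t\in\{0,1\}$. Suppose that, on every such sequence, a learner has expected regret at most $A$ on each interval and expected robust regret at most $R$ in the time-constant model. Then

$$2R+A\ge\lfloor\epsilon T\rfloor/16.$$

*Proof.* Let $n=\lfloor\epsilon T\rfloor$ and let $J$ be the last $n$ rounds. Set $y_t=0$ before $J$, and use independent fair coins on $J$. Declare the rounds with $y_t=1$ to be outliers. This is allowed because $\epsilon(T-n+j)\ge n-\epsilon(n-j)\ge j$ for $0\le j\le n$.

Comparing with $u=0$ on the good rounds gives $R\ge\frac14\sum_{t\in J}\mathbb E h_t^2$. Comparing with $u=\frac12$ on all of $J$ gives $A\ge\frac12\sum_{t\in J}\mathbb E(h_t-\frac12)^2$. Since $h^2+(h-\frac12)^2\ge\frac18$, we get $4R+2A\ge n/8$. □

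## 2.3 Online Gradient Descent

**Theorem 2.2.** (Lower Bound for Gradient Descent)
Let $\epsilon\le1/25$ and $T=4n$ with $\epsilon n\ge1$. Run projected online gradient descent on $[-1,1]$ from $h_1=0$, with any fixed step sizes $\eta_1\ge\dots\ge\eta_T>0$. There are losses $\frac12(h-y_t)^2$ with $|y_t|\le2$, and a time-constant set of outliers, for which the robust regret is at least $\epsilon^{3/2}T/120$.

The proof is in Appendix A. The main attack pushes the iterate a distance $a$ away from the comparator, spends the outliers there, and pushes the iterate back. The outliers add regret of order $a\epsilon T$. The learner gains on the way out but returns almost all of that gain on the way back, keeping at most order $a^3T$. Taking $a$ of order $\sqrt\epsilon$ gives the theorem.

If the learner kept order $a^2T$ from every such excursion, however brief, the attack would yield only order $\epsilon^2T$. The next algorithm is designed to do this.

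# 3 Robust Online Learning via Midpoint Steps

Algorithm 1 keeps a fast point $h_t$, which follows the gradients, and a slow point $z_t$, which averages the fast one. When the two are far apart, both move to their midpoint. By the parallelogram law, this lowers the sum of their squared distances to *every* comparator. The threshold for the next midpoint step then at least doubles.

We state the algorithm for general curvature matrices $M_t$ so that it also covers regression. Let $\Pi_t$ denote projection onto $\mathcal H$ in the norm $\|\cdot\|_{A_t}$.

> **Algorithm 1:** Midpoint Descent
>
> **Input:** $h_1\in\mathcal H$ and a positive definite matrix $A_0$. Set $z_1=h_1$ and $r_1=0$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Play $h_t$. Receive a vector $g_t$ and a positive semidefinite matrix $M_t$.
> 2. Set $A_t=A_{t-1}+M_t$ and $\alpha_t=\lambda_{\min}(A_t)$.
> 3. Set $v_t=\Pi_t(h_t-2A_t^{-1}g_t)$ and $q_t=A_t^{-1}(A_{t-1}z_t+M_th_t)$.
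> 4. Set $\delta_t=\|v_t-q_t\|_{A_t}$.
> 5. If $\sqrt{\alpha_t}\,\delta_t\ge r_t$, take a *midpoint step*: set $h_{t+1}=z_{t+1}=\Pi_t\big(\frac{v_t+q_t}2\big)$ and $r_{t+1}=r_t+\sqrt{\alpha_t}\,\delta_t$.
> 6. Otherwise set $h_{t+1}=v_t$, $z_{t+1}=q_t$ and $r_{t+1}=r_t$.

The update for $v_t$ is a gradient or Newton step as in Hazan, Agarwal and Kale [7]. Fast and slow points that are merged on a fixed schedule appear in the Lookahead optimizer [17]. The idea of locking in a gain proportional to the squared maximal excursion comes from pathwise proofs of Doob's inequality [1].

The following theorem lets us change the gradients after the fact by arbitrary errors $e_t$. We put $\alpha_0=\lambda_{\min}(A_0)$.

**Theorem 3.1.** (Regret Bound for Algorithm 1)
For every input sequence, every $u\in\mathcal H$ and all $e_1,\dots,e_T\in\mathbb R^d$,

$$\sum_{t=1}^T\Big(\langle g_t+e_t,h_t-u\rangle-\tfrac12\|h_t-u\|_{M_t}^2\Big)\le\tfrac12\|h_1-u\|_{A_0}^2+\sum_{t=1}^T\|g_t\|_{A_t^{-1}}^2+7B,$$

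where

$$B=\sum_{s,t=1}^T\frac{\|e_s\|\,\|e_t\|}{\alpha_{\max(s,t)-1}}.$$

*Proof.* We first prove a bound without errors that has two negative terms. We then use these terms to pay for the errors.

**The potential.** Define

$$\Phi_t=\|h_t-u\|_{A_{t-1}}^2+\|z_t-u\|_{A_{t-1}}^2,\qquad c_t=r_{t+1}-r_t,$$

$$m_t=\|z_t-q_t\|_{A_{t-1}}^2+\|h_t-q_t\|_{M_t}^2.$$

Projection does not increase the distance to $u$, so

$$\|v_t-u\|_{A_t}^2\le\|h_t-u\|_{A_t}^2-4\langle g_t,h_t-u\rangle+4\|g_t\|_{A_t^{-1}}^2.$$

The quadratic $x\mapsto\|z_t-x\|_{A_{t-1}}^2+\|h_t-x\|_{M_t}^2$ has Hessian $2A_t$ and minimizer $q_t$. Hence

$$\|z_t-u\|_{A_{t-1}}^2+\|h_t-u\|_{M_t}^2=m_t+\|q_t-u\|_{A_t}^2.$$

Combining the last two displays gives

$$4\langle g_t,h_t-u\rangle-2\|h_t-u\|_{M_t}^2-4\|g_t\|_{A_t^{-1}}^2\le\Phi_t-m_t-\|v_t-u\|_{A_t}^2-\|q_t-u\|_{A_t}^2.$$

Moreover,

$$\|v_t-u\|_{A_t}^2+\|q_t-u\|_{A_t}^2\ge\Phi_{t+1}+\frac{c_t^2}{2\alpha_t}.$$

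Without a midpoint step, this is an equality with $c_t=0$. With one, the left side equals $2\|\frac{v_t+q_t}2-u\|_{A_t}^2+\delta_t^2/2$, and projecting the midpoint can only reduce the first term.

Put

$$\Gamma=\sum_{t=1}^T\frac{c_t^2}{\alpha_t},\qquad V=\sum_{t=1}^Tm_t+\|z_{T+1}-u\|_{A_T}^2.$$

Summing over $t$ yields

$$\sum_{t=1}^T\Big(\langle g_t,h_t-u\rangle-\tfrac12\|h_t-u\|_{M_t}^2\Big)\le\tfrac12\|h_1-u\|_{A_0}^2+\sum_{t=1}^T\|g_t\|_{A_t^{-1}}^2-\frac\Gamma8-\frac V4. \tag{3}$$

To bound $\sum_t\langle e_t,h_t-u\rangle$, write $h_t-u=P_t+Q_t$ with

$$P_t=h_t-z_t+\sum_{s=t}^T(q_s-z_{s+1}),\qquad Q_t=\sum_{s=t}^T(z_s-q_s)+z_{T+1}-u.$$

**The term $P_t$.** If $t=1$ or round $t-1$ had a midpoint step, then $h_t=z_t$. Otherwise the test failed in round $t-1$, and $\|h_t-z_t\|\le\delta_{t-1}/\sqrt{\alpha_{t-1}}\le r_t/\alpha_{t-1}$. In all cases,

$$\|h_t-z_t\|\le\sum_{s<t}\frac{c_s}{\alpha_{t-1}}.$$

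At a midpoint step in round $s$, the midpoint is at $A_s$-distance $\delta_s/2$ from both $q_s$ and $v_s$. Since $v_s\in\mathcal H$, projection moves it by at most $\delta_s/2$. Thus $\|q_s-z_{s+1}\|\le\delta_s/\sqrt{\alpha_s}=c_s/\alpha_s$. In other rounds $q_s=z_{s+1}$. It follows that

$$\|P_t\|\le\sum_{s=1}^T\frac{c_s}{\alpha_{\max(s,t-1)}}.$$

The $\alpha_i$ are non-decreasing, so $1/\alpha_{\max(i,j)}=\min(1/\alpha_i,1/\alpha_j)$ for $0\le i,j\le T$. This is the Gram matrix of the indicator functions of the intervals $[0,1/\alpha_i]$, and is therefore positive semidefinite. Because $r_s\le c_s$ whenever $c_s>0$,

$$\sum_{s,s'=1}^T\frac{c_sc_{s'}}{\alpha_{\max(s,s')}}=\sum_{s=1}^T\frac{c_s(c_s+2r_s)}{\alpha_s}\le3\Gamma.$$

The Cauchy–Schwarz inequality for this matrix now gives

$$\sum_t\langle e_t,P_t\rangle\le\sum_{s,t}\frac{\|e_t\|\,c_s}{\alpha_{\max(s,t-1)}}\le\sqrt{3B\Gamma}\le6B+\frac\Gamma8. \tag{4}$$

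**The term $Q_t$.** With $S_s=\sum_{t\le s}e_t$, we have

$$\sum_t\langle e_t,Q_t\rangle=\sum_{s=1}^T\langle S_s,z_s-q_s\rangle+\langle S_T,z_{T+1}-u\rangle.$$

Fix $s$, and let $w=A_{s-1}^{-1}S_s$ and $w'=A_s^{-1}S_s$. The definition of $q_s$ gives $A_{s-1}(z_s-q_s)=M_s(q_s-h_s)$. Therefore

$$\begin{aligned}
\langle S_s,z_s-q_s\rangle&=(w-w')^\top A_{s-1}(z_s-q_s)+w'^\top M_s(q_s-h_s)\\
&\le\sqrt{m_s}\,\sqrt{\|w-w'\|_{A_{s-1}}^2+\|w'\|_{M_s}^2}\\
&=\sqrt{m_s}\,\sqrt{S_s^\top(A_{s-1}^{-1}-A_s^{-1})S_s}.
\end{aligned}$$

Expanding each $S_s$ and telescoping the matrices,

$$\sum_{s=1}^TS_s^\top(A_{s-1}^{-1}-A_s^{-1})S_s+S_T^\top A_T^{-1}S_T=\sum_{t,t'}e_t^\top A_{\max(t,t')-1}^{-1}e_{t'}\le B.$$

Another application of Cauchy–Schwarz gives

$$\sum_t\langle e_t,Q_t\rangle\le\sqrt{BV}\le B+\frac V4. \tag{5}$$

Adding (3), (4) and (5) proves the theorem. □

### Computational Complexity

For strongly convex losses we use $A_0=M_t=\sigma I$, so that $\alpha_t=\sigma(t+1)$. Then $v_t$ is an ordinary projected gradient step and $q_t=(tz_t+h_t)/(t+1)$. The test reads $\sigma(t+1)\|v_t-q_t\|\ge r_t$, and the midpoint is automatically feasible. Each round costs one gradient, one Euclidean projection and $O(d)$ further operations.

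# 4 Robust Regret Bounds

Each bound in this section follows from Theorem 3.1 by choosing errors that cancel the outlier rounds.

## 4.1 Strongly Convex Losses

As in [15], suppose first that the good data obey a known bound and the outliers obey none.

**Theorem 4.1.** (Robust Regret in Terms of the Load)
Suppose $G_t\le G$ on all good rounds. Run Algorithm 1 with $A_0=M_t=\sigma I$. Let $g_t$ be the reported gradient if its norm is at most $G$, and zero otherwise. Then, for every $T$ and every set $K$ of outliers,

$$\text{Robust-Regret}_T\le\frac{G^2}\sigma\Big(2+\ln(T+1)+28\,\mathcal E(K)\Big).$$

In the time-constant model, this is at most $\frac{G^2}\sigma\big(2+\ln(T+1)+56\,\epsilon^2T\big)$.

*Proof.* We may assume there is a good round, so $\sigma D\le2G$ by (2). Fix $u$. Take $e_t=0$ on good rounds, and

$$e_t=-g_t+\frac\sigma2(h_t-u)\qquad\text{for }t\in K. \tag{6}$$

The summands for $t\in K$ in Theorem 3.1 vanish. By (1), each other summand is at least $f_t(h_t)-f_t(u)$. Since $\|e_t\|\le2G$ and $\alpha_{t-1}=\sigma t$, we have $B\le4G^2\mathcal E(K)/\sigma$. The two remaining terms are at most $\sigma D^2/2\le2G^2/\sigma$ and $(G^2/\sigma)\ln(T+1)$. □

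The algorithm uses neither $T$ nor $\epsilon$. Because $\mathcal E(K)\le2|K|$, it is also optimal in the global model. If there are at most $\sqrt t$ outliers by each time $t$, then $t_j\ge j^2$ and $\mathcal E(K)\le2+\ln T$, so the regret stays logarithmic.

**Remark.** Suppose each outlier replaced an original loss $f_t^\circ$ that satisfied the assumptions on good losses. Taking $e_t=\nabla f_t^\circ(h_t)-g_t$ in place of (6) gives the same bound for the regret on all $T$ original losses, including those the learner never saw.

## 4.2 Unbounded Good Data

The thesis [15] ends by asking what can be guaranteed when the good losses are unbounded too. We answer this for strongly convex losses under an empirical moment condition. For some $p\in[2,\infty]$ and some $G$, assume

$$\sum_{s\in\mathcal I,\ s\le t}G_s^p\le t\,G^p\qquad\text{for all }t\le T. \tag{7}$$

For $p=\infty$, this means $G_s\le G$ on good rounds.

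We combine the order-statistic threshold of [6] with gradient clipping as in [4, 16]. Let $\tau_t$ be the $(\lfloor2\epsilon t\rfloor+1)$th largest reported gradient norm in rounds $1,\dots,t$, padding the list with zeros if needed. Let $g_t$ be the reported gradient, shortened to length $\tau_t$ if it is longer. The learner now needs $\epsilon$, but neither $G$ nor $p$.

**Theorem 4.2.** (Robust Regret under a Moment Condition)
In the time-constant model and under (7), Algorithm 1 with these $g_t$ and with $A_0=M_t=\sigma I$ satisfies

$$\text{Robust-Regret}_T\le\frac{G^2}\sigma\Big(16+16\ln(T+1)+448\,\epsilon^{2-2/p}\,T\Big).$$

The proof is in Appendix B. The cost per round is the square of the error $\epsilon^{1-1/p}$ familiar from offline robust mean estimation [13].

For $p=\infty$, the learner knows the outlier budget but not the scale, as in [6], and $\epsilon T$ is again replaced by $\epsilon^2T$. Our $G$ bounds the good gradients over all of $\mathcal H$, whereas [6] measures gradients at the iterates and at the comparator.

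## 4.3 Linear Regression

The regression losses $f_t(h)=\frac12(\langle x_t,h\rangle-y_t)^2$ need not be strongly convex individually. It suffices that the good features accumulate curvature.

Call a data point *regular* if $\|x_t\|\le X$ and $|\langle x_t,h\rangle-y_t|\le Y$ for all $h\in\mathcal H$. On regular points, pass $g_t=\nabla f_t(h_t)$ and $M_t=x_tx_t^\top$ to Algorithm 1. On other points, pass zeros. Use $A_0=\lambda I$ with $\lambda>0$.

**Theorem 4.3.** (Robust Regret for Regression)
Suppose all good points are regular and, for some $\kappa>0$,

$$\lambda I+\sum_{s\in\mathcal I,\ s<t}x_sx_s^\top\succeq\kappa t\,I\qquad\text{for }1\le t\le T.$$

Then, without knowledge of $\kappa$ or $K$,

$$\text{Robust-Regret}_T\le\frac{\lambda D^2}2+dY^2\ln\Big(1+\frac{X^2T}{\lambda d}\Big)+\frac{7X^2Y^2}\kappa\,\mathcal E(K).$$

*Proof.* On regular outliers take

$$e_t=-g_t+\tfrac12M_t(h_t-u)=-\big(\langle x_t,\tfrac{h_t+u}2\rangle-y_t\big)x_t,$$

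which has norm at most $XY$. Elsewhere take $e_t=0$. The left side of Theorem 3.1 is then exactly the regret against $u$ on the good rounds. Since $\alpha_{t-1}\ge\kappa t$, we have $B\le X^2Y^2\mathcal E(K)/\kappa$.

On regular rounds, as in [7],

$$\|g_t\|_{A_t^{-1}}^2\le Y^2x_t^\top A_t^{-1}x_t=Y^2\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le Y^2\ln\frac{\det A_t}{\det A_{t-1}}.$$

These terms telescope, and $\det A_T\le(\lambda+X^2T/d)^d$. □

# 5 Lower Bounds

Throughout this section $\mathcal H=[-\frac12,\frac12]$ and $f_t(h)=\frac12(h-y_t)^2$. The learner may randomize. The two theorems use $\sigma=1$ and $G=2$. General values follow by replacing $f_t(h)$ with $\frac{G^2}{4\sigma}f_t(2\sigma h/G)$ and rescaling $\mathcal H$.

## 5.1 The Load Is Necessary

The next bound holds even if the learner is told in advance which rounds are at risk. As in [6], a hidden sign determines which of these rounds are outliers. We use one such sign for each level of outlier density.

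**Theorem 5.1.** (Lower Bound for Every Set of Rounds)
For every $K^\circ\subseteq\{1,\dots,T\}$ and every learner, there are labels $|y_t|\le\frac32$ and a set of outliers $K\subseteq K^\circ$ such that

$$\mathbb E\,\text{Robust-Regret}_T\ge\max\Big\{\frac{\mathcal E(K^\circ)}{128},\ \frac1{12}\ln\frac{T+2}2\Big\}.$$

*Proof.* It suffices to prove each bound on average over a random instance.

**The load term.** Assume $K^\circ\neq\emptyset$. For all integers $t\ge0$, including $t>T$, let $k(t)=|K^\circ\cap[1,t]|$. For $i\ge0$, define

$$n_i=\max\{t\ge0:k(t)\ge2^{-i}t\},\qquad a_i=2^{-i}/4,\qquad N=\sum_{i\ge0}4^{-i}n_i.$$

The $n_i$ are non-decreasing and tend to infinity. Also $n_i\le2^i|K^\circ|$, so $N$ is finite.

If $k(t)>0$, take the least $i$ with $k(t)/t\ge2^{-i}$. Then $t\le n_i$ and $(k(t)/t)^2\le4\cdot4^{-i}$. Using $\sum_{t\ge m}t^{-2}\ge1/m$, we obtain

$$\mathcal E(K^\circ)\le\sum_{t\ge1}\frac{k(t)^2}{t^2}\le4N. \tag{8}$$

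Let $i(t)=\min\{i:n_i\ge t\}$, so that $i(t)\le i$ exactly when $t\le n_i$. Draw independent uniform signs $\zeta_0,\zeta_1,\dots$ and $\xi_1,\dots,\xi_T$, and set

$$u=\sum_{i\ge0}a_i\zeta_i,\qquad\mu_t=\sum_{i<i(t)}a_i\zeta_i,\qquad y_t=\mu_t+\xi_t\mathbf 1\{t\in K^\circ\},$$

$$K=\{t\in K^\circ:\xi_t\ne\zeta_{i(t)}\}.$$

Then $u\in\mathcal H$ and $|y_t|\le\frac32$. With $W_t=h_t-\mu_t$ and $U_t=u-\mu_t$,

$$f_t(h_t)-f_t(u)=\tfrac12W_t^2-\tfrac12U_t^2+\xi_t\mathbf 1\{t\in K^\circ\}(U_t-W_t).$$

The variable $W_t$ depends only on the earlier $\xi_s$, the $\zeta_i$ with $i<i(t)$, and the learner's randomness. Hence

$$\mathbb E\big[\mathbf 1\{\xi_t=\zeta_{i(t)}\}\,\xi_tW_t\big]=0,\qquad\mathbb E\big[\mathbf 1\{\xi_t=\zeta_{i(t)}\}\,\xi_tU_t\big]=\frac{a_{i(t)}}2.$$

The expected regret against $u$ on the good rounds is therefore at least

$$\frac12\sum_{t\in K^\circ}a_{i(t)}-\frac12\sum_{t=1}^T\sum_{i\ge i(t)}a_i^2.$$

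Substitute $a_{i(t)}=\frac12\sum_{i\ge i(t)}a_i$ and exchange the order of summation. Since $k(n_i)\ge2^{-i}n_i$, the last expression is at least

$$\frac14\sum_ia_i\,k(n_i)-\frac12\sum_ia_i^2n_i\ge\frac N{16}-\frac N{32}.$$

By (8), this is at least $\mathcal E(K^\circ)/128$.

**The logarithmic term.** This term is classical [14], and we include a short argument. Use no outliers. Draw $\theta$ uniformly from $[0,1]$, let the $y_t+\frac12$ be independent Bernoulli$(\theta)$ variables given $\theta$, and put $u=\theta-\frac12$. Round $t$ contributes $\frac12\mathbb E(h_t-u)^2$ in expectation. This is at least half the expected posterior variance of $\theta$ after $t-1$ observations, and that expected variance is $1/(6(t+1))$. Summing over $t$ gives the claim. □

**Corollary 5.2.** (Minimax Robust Regret)
Let $T\ge2$, and let $\mathcal F$ be a nonempty family of allowed outlier sets that is closed under taking subsets. For $\sigma$-strongly convex good losses with $G_t\le G$, the minimax robust regret, in the worst case over $\mathcal H$, is

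$$\Theta\Big(\frac{G^2}\sigma\big(\ln T+\max_{K\in\mathcal F}\mathcal E(K)\big)\Big).$$

In units of $G^2/\sigma$, this is $\Theta(\ln T+\epsilon T)$ in the global model and $\Theta(\ln T+\epsilon^2T)$ in the time-constant model.

*Proof.* Combine Theorems 4.1 and 5.1 with the bounds following Definition 1.3. For the global lower bound, use the first $\lfloor\epsilon T\rfloor$ rounds. For the time-constant one, use

$$K_\epsilon=\{\lceil j/\epsilon\rceil:1\le j\le\epsilon T\}.$$

This set has exactly $\lfloor\epsilon t\rfloor$ elements up to each time $t\le T$, and its load is at least $\lfloor\epsilon T\rfloor^2/T$. The logarithmic term absorbs the rounding. □

**Remark.** The factor $1/\kappa$ in Theorem 4.3 is also necessary. Let $d=\lambda=1$, let $m$ divide $T$, and assume $1/T\le\epsilon\le1/m$. Set $x_t=1$ on multiples of $m$, and $x_t=y_t=0$ elsewhere, so that $\kappa=1/m$ is valid. The $T/m$ informative rounds can be contaminated at rate $\epsilon m$. Theorem 5.1 then gives regret $\Omega\big((\epsilon m)^2T/m\big)=\Omega(\epsilon^2T/\kappa)$.

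## 5.2 Unbounded Good Data

**Theorem 5.3.** (Lower Bound under a Moment Condition)
Let $\epsilon T\ge1$ and $p\in[2,\infty]$. For every learner, some time-constant instance satisfying (7) with $G=2$ has expected robust regret at least $\epsilon^{2-2/p}T/32$.

*Proof.* Put $L=\epsilon^{-1/p}$, $k=\lfloor\epsilon T\rfloor$ and $a=Lk/(2T)\le\frac12$. With independent uniform signs $\zeta,\xi_1,\dots,\xi_T$, set

$$y_t=L\xi_t\mathbf 1\{t\in K_\epsilon\},\qquad u=a\zeta,\qquad K=\{t\in K_\epsilon:\xi_t\ne\zeta\}.$$

Since $G_t\le\frac12+L\mathbf 1\{t\in K_\epsilon\}$, Minkowski's inequality gives (7). As in the proof of Theorem 5.1, $h_t$ is independent of $(\xi_t,\zeta)$, and the expected regret on the good rounds is at least

$$\frac{kLa}2-\frac{Ta^2}2=\frac{L^2k^2}{8T}.$$

Finally, $k\ge\epsilon T/2$. □

Together with the logarithmic term of Theorem 5.1, this shows that Theorem 4.2 is optimal for every $p\in[2,\infty]$.

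**Remark.** Theorem 4.1 uses $G$, and Theorem 4.2 uses $\epsilon$. No learner achieves $O\big(G^2(\ln T+\mathcal E(K))\big)$ for all $G$ and $K$ at once. To see this, let $T=n^4$ with $n\ge2$. Independently in each round, let $y_t=n/2$ with probability $1/n$ and $y_t=0$ otherwise.

- If the nonzero labels are outliers, then $G=\frac12$ and $\mathbb E\,\mathcal E(K)\le(1+\ln T)/n+2T/n^2$. Comparing with $u=0$ would force $\sum_t\mathbb Eh_t^2=O(n^2)$.
- If all rounds are good, then $G\le n$. Comparing with $u=\frac12$ would force $\sum_t\mathbb E(h_t-\frac12)^2=O(n^2\ln n)$.

The learner sees the same data in both cases, and the two sums add up to at least $n^4/8$. This is a contradiction for large $n$.

# 6 Conclusion

The two contamination models of [15] have different minimax rates for strongly convex losses. A limit on every prefix reduces the cost of contamination from $\epsilon T$ to $\epsilon^2T$, and in general the cost of a set of outliers is its load. The better rate is incompatible with small adaptive regret, but a simple modification of gradient descent attains it.

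We have not optimized the constants. Theorems 4.1 and 4.2 assume that $\sigma$ is known, and we leave adaptation to unknown curvature open.

# A Lower Bound for Online Gradient Descent

*Proof of Theorem 2.2.* The learner is deterministic, so the adversary can prescribe any gradient $g_t\in[-1,1]$ by setting $y_t=h_t-g_t$. Then

$$f_t(h_t)-f_t(u)=g_t(h_t-u)-\tfrac12(h_t-u)^2.$$

Let $a=\sqrt\epsilon/20\le1/100$ and $k=\lfloor2\epsilon n\rfloor\ge\epsilon n$. In each of three cases we obtain regret at least $\epsilon^{3/2}n/30=\epsilon^{3/2}T/120$.

**Large steps: $\eta_{2n}\ge a/2$.** Use no outliers. Let $g_t=1$ if $h_t\ge0$, and $g_t=-1$ otherwise. Against $u=0$, every round contributes at least $|h_t|/2$. For $t\le2n$, we have $|h_t|+|h_{t+1}|\ge\min(\eta_t,1)\ge a/2$. The regret is thus at least $na/4=n\sqrt\epsilon/80$, which suffices because $\epsilon\le1/25$.

**Small steps: $\eta_{3n}\le1/(16n)$.** Use no outliers. Let $g_t=0$ for $t\le3n$ and $g_t=-1$ afterwards. Then $0\le h_t\le1/16$ throughout. The regret against $u=1/4$ is at least $3n/16-4n/32=n/16$.

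**Intermediate steps.** In the remaining case, $1/(16n)<\eta_t<a/2$ for $2n\le t\le3n$. Use $g_t=0$ up to round $2n$, followed by three phases.

1. Use $g_t=-1$ until the iterate is at least $a$. It is then below $3a/2$.
2. Use the pair of gradients $-1,+1$ a total of $k$ times, and declare the first round of each pair an outlier. Since the steps are non-increasing, the iterate stays in $[a,2a]$.
3. Use $g_t=\min(1,h_t/\eta_t)$ until the iterate is zero.

Use $g_t=0$ thereafter. The phases take at most

$$(16an+1)+2k+(32an+1)\le48an+4k\le0.8\,n$$

rounds, so they end by round $3n$. All $k\le2\epsilon n$ outliers come after round $2n$, so the time-constant limit holds.

No projection occurs, and $h_1=h_{T+1}=0$. Therefore

$$\sum_{t=1}^Tg_th_t\ge\sum_{t=1}^T\frac{h_t^2-h_{t+1}^2}{2\eta_t}=\sum_{t=2}^T\frac{h_t^2}2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\ge0.$$

Every outlier has $g_th_t\le-a$. The regret against $u=0$ on the good rounds is hence at least

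$$ka-2a^2(48an+4k)\ge ka\,(1-0.24-0.08)\ge\epsilon^{3/2}n/30,$$

where we used $96a^2n=0.24\,\epsilon n\le0.24\,k$ and $8a\le0.08$. □

# B Robust Regret Bound under a Moment Condition

*Proof of Theorem 4.2.* Write $\rho=\epsilon^{1-1/p}$, and let $\gamma_t$ be the reported gradient norm. Round 1 is good because $\epsilon<1$. Thus (2) and (7) give $\sigma D\le2G$.

**The threshold.** If $\tau_t>0$, more than $2\epsilon t$ of the first $t$ reported norms are at least $\tau_t$. More than $\epsilon t$ of these belong to good rounds. By (7), for every $t$,

$$\tau_t\le G\epsilon^{-1/p}.$$

**The errors.** On good rounds take $e_t=\nabla f_t(h_t)-g_t$, which has norm $(\gamma_t-\tau_t)_+$. On outliers use (6), which gives $\|e_t\|\le\tau_t+G\le2G\epsilon^{-1/p}$. The left side of Theorem 3.1 then bounds the regret against $u$ on the good rounds.

Fix $t$ and put $n=\lfloor2\epsilon t\rfloor+1$. For $0\le s\le t$, list the good gradient norms up to time $s$ and pad the list with $n$ zeros. Let $\theta_s$ be its $n$th largest entry, and let $\Lambda_s$ be the sum of its $n$ largest entries. Since $\lfloor2\epsilon s\rfloor+1\le n$, we have $\tau_s\ge\theta_{s-1}$. So for good $s\le t$,

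$$\|e_s\|\le(\gamma_s-\theta_{s-1})_+=\Lambda_s-\Lambda_{s-1}.$$

By telescoping, Hölder's inequality and (7),

$$\sum_{s\in\mathcal I,\ s\le t}\|e_s\|\le\Lambda_t\le Gn^{1-1/p}t^{1/p}\le G\big(2\rho t+\sqrt t\big).$$

The outliers up to time $t$ add at most $2G\rho t$. Hence $\beta_t=\sum_{s\le t}\|e_s\|$ satisfies

$$\beta_t^2\le G^2\big(4\rho t+\sqrt t\big)^2\le G^2\big(32\rho^2t^2+2t\big).$$

Summation by parts gives

$$\sigma B=\sum_{t=1}^T\frac{\beta_t^2-\beta_{t-1}^2}t=\sum_{t=1}^{T-1}\frac{\beta_t^2}{t(t+1)}+\frac{\beta_T^2}T\le G^2\big(64\rho^2T+2\ln T+2\big).$$

**The remaining terms.** Since $p\ge2$, Hölder's inequality and the bound on the thresholds give

$$\sum_{s\le t}\|g_s\|^2\le G^2t+\epsilon t\cdot G^2\epsilon^{-2/p}\le2G^2t.$$

A second summation by parts yields $\sum_t\|g_t\|^2/(t+1)\le2G^2\ln(T+1)$. Finally, $\frac12\|h_1-u\|_{A_0}^2\le2G^2/\sigma$. Substituting these three bounds into Theorem 3.1 proves the claim. □
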